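\documentclass[twoside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Short Proof of the Kendall Kernel Bound\\ for Permutations on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shapley values can be estimated from permutations obtained by sorting the coordinates of points on a sphere. A theorem of Mitchell, Cooper, Frank and Holmes supports this approach by relating the inner product of two embedded permutations to their Kendall kernel. Its original proof factorises a permutation by bubble sort and solves two extremal problems on a weighted graph. The theorem can also be deduced from the classical Durbin--Stuart inequality, which depends on the transitivity of rankings. We give a self-contained proof that needs neither. Both quantities are averages of the same signs, with different weights, and one application of the triangle inequality yields the upper bound, the lower bound and the statement about orthogonal permutations. We also show that the error term can be dropped in every dimension, and that the bounds are asymptotically optimal for arbitrary signs.
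\end{abstract}

\noindent\textbf{Keywords:} Kendall kernel, rank correlation, permutohedron, Shapley values

\section{Introduction}
The value introduced by \citet{shapley} credits each player in a cooperative game with a marginal contribution averaged over all orderings of the players. In practice only a few orderings can be evaluated, and one would like them to be dissimilar. \citet{mitchell} obtain such orderings from orthogonal vectors on the sphere $\mathbb{S}^{d-2}$. Their main theorem (Theorem~2, proved in their Appendix~A) converts angles on this sphere into bounds on the Kendall kernel. In particular, the kernel of two orthogonal permutations is at most $1/2+o(1)$ in absolute value.

In Section~\ref{sec:background}, we review the original proof and a shorter route through the literature on rank correlation. In Section~\ref{sec:main}, we prove the theorem directly. We bound a linear combination of the inner product and the kernel that contains a free parameter, and three values of the parameter give the three assertions. Section~\ref{sec:sharp} examines when this estimate is tight, and shows that the classical route requires information that our proof does without.

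The contributions of this paper are:
\begin{itemize}
  \item A proof of the full theorem from one counting identity, the triangle inequality and one elementary integral.
  \item A version of the theorem with no error term, valid for all $d\geq 2$.
  \item An explanation of the exponent $3/2$ and the constant $1/2$: they give the optimal bounds when pairwise comparisons need not be transitive.
\end{itemize}

\section{Background and Related Work}
\label{sec:background}
We fix notation and then describe the existing arguments. No result quoted in this section is assumed in our proofs.

\subsection{Notation}
Let $d\geq2$. A permutation $\sigma\in\mathfrak{S}_d$ gives item $i$ the rank $\sigma(i)$, and we identify it with the vector $(\sigma(1),\ldots,\sigma(d))$. The identity is $I=(1,\ldots,d)$. Put
$$
\mu=\Big(\frac{d+1}{2},\ldots,\frac{d+1}{2}\Big),\qquad
\rho=\sqrt{\frac{d(d^2-1)}{12}},\qquad
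A(\sigma)=\frac{\sigma-\mu}{\rho}.
$$
Then $A(\sigma)$ is a unit vector whose coordinates sum to zero, so it lies on a copy of $\mathbb{S}^{d-2}$. Permuting coordinates preserves the uniform measure on this sphere, and ties have measure zero. Sorting the coordinates of a uniform point therefore gives a uniform permutation, which is what makes the sphere useful for sampling.

We write $\avg_{i<j}$ for the average over the $\binom d2$ pairs $1\leq i<j\leq d$. The two quantities to be compared are
$$
K=K_\tau(\sigma,\sigma')=\avg_{i<j}\,\sgn\big(\sigma(j)-\sigma(i)\big)\sgn\big(\sigma'(j)-\sigma'(i)\big),
\qquad
R=A(\sigma)^TA(\sigma').
$$
The first is the Kendall kernel, or Kendall's tau. The second is Spearman's rank correlation.

\subsection{Weighted Inversions}
Rank correlations were expressed through antisymmetric scores on pairs by \citet{daniels44}. The fact that $R$ is determined by a count of inversions, each weighted by its length, goes back at least to \citet{durbin}; see also \citet[Theorem~2.5]{sack}. Equation~\ref{eq:pairs} below is a signed form of this identity. We prove it by the usual double count, as \citet[Lemma~3.1]{schreyer} do in a continuous setting.

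\subsection{Greedy Edge Selection}
\citet{mitchell} obtain the weighted count by writing a permutation as a shortest product of adjacent transpositions and tracking the inner product along it. They then treat the inversions as an arbitrary set of edges in a weighted complete graph, and construct the lightest and heaviest sets of the given size. Each construction requires solving a quadratic for a cut-off, rounding it, and expanding a cubic at the rounded value.

We keep their idea of ignoring which edge sets come from permutations, but have no need to construct extremal sets. Instead we subtract a constant from the weights. This dual counterpart of greedy selection is familiar from the Neyman--Pearson lemma and the bathtub principle \citep[Theorem~1.14]{lieb}.

\subsection{Classical Rank Correlation Inequalities}
The inequalities of \citet{daniels50} and \citet{durbin} state respectively that, up to $O(d^{-1})$, we have $|3K-2R|\leq1$ and
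\begin{equation}
\label{eq:ds}
\frac{(1+K)^2}{2}-1\leq R\leq 1-\frac{(1-K)^2}{2}.
\end{equation}
Other proofs are given by \citet{kruskal} and \citet{genest}, and \citet{schreyer} determine the exact limiting region of the pairs $(K,R)$.

Although \citet{mitchell} do not make the connection, \eqref{eq:ds} is stronger than their theorem. With $s=\sqrt{(1+K)/2}$, their upper bound on $R$ exceeds the one in \eqref{eq:ds} by $2s^2(1-s)^2$, and the lower bounds compare symmetrically. Proving \eqref{eq:ds} and then making this comparison is the shortest earlier route that we know. One starts from the weighted count, uses transitivity on triples of items to control pairs of inversions that share an item, and applies the Cauchy--Schwarz or Jensen inequality to the numbers of inversions at each item. Of these steps, the proof below retains only the weighted count.

\section{Bounding the Kendall Kernel on $\mathbb{S}^{d-2}$}
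\label{sec:main}
We first prove the theorem as originally stated, and then remove its error term.

\subsection{The Triangle Inequality}
The constants implied by $O(\cdot)$ are absolute throughout.

\begin{theorem}[\citealp{mitchell}]
\label{thm:main}
For $\sigma,\sigma'\in\mathfrak{S}_d$, the quantities $K=K_\tau(\sigma,\sigma')$ and $R=A(\sigma)^TA(\sigma')$ satisfy
$$
-2+4\Big(\frac{1-K}{2}\Big)^{3/2}\leq R-3K+O(d^{-1})\leq 2-4\Big(\frac{1+K}{2}\Big)^{3/2}.
$$
Moreover, $R=o(1)$ implies $|K|\leq 1/2+o(1)$.
\end{theorem}

\begin{proof}
Relabelling the items changes neither $K$ nor $R$, so assume $\sigma=I$. Put $\varepsilon_{ij}=\sgn(\sigma'(j)-\sigma'(i))$. Counting the items ranked below and above $j$ gives $\sum_i\varepsilon_{ij}=2\sigma'(j)-(d+1)$. Since $\varepsilon_{ji}=-\varepsilon_{ij}$ and $\mu^T(\sigma'-\mu)=0$,
$$
\sum_{i<j}(j-i)\varepsilon_{ij}=\sum_j j\sum_i\varepsilon_{ij}=2I^T(\sigma'-\mu)=2\rho^2R=\frac{d+1}{3}\binom d2R.
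$$
In terms of the weights $w_{ij}=1-\frac{j-i}{d+1}$, we therefore have
\begin{equation}
\label{eq:pairs}
K=\avg_{i<j}\,\varepsilon_{ij},\qquad R=3\avg_{i<j}\,(1-w_{ij})\varepsilon_{ij}.
\end{equation}
For any $s\in[0,1]$, the triangle inequality gives
\begin{equation}
\label{eq:triangle}
|R-3K+3sK|=3\,\Big|\avg_{i<j}\,(s-w_{ij})\varepsilon_{ij}\Big|\leq 3\avg_{i<j}|s-w_{ij}|.
\end{equation}
For $1\leq m\leq d-1$, exactly $m$ pairs have weight $\frac{m+1}{d+1}$. The right side is thus, up to $O(d^{-1})$, a Riemann sum of a function that is Lipschitz uniformly in $s$:
\begin{equation}
\label{eq:integral}
3\avg_{i<j}|s-w_{ij}|=\int_0^1 6w\,|s-w|\,dw+O(d^{-1})=2-3s+2s^3+O(d^{-1}).
\end{equation}
Hence
$$
-2+3s(1-K)-2s^3-O(d^{-1})\leq R-3K\leq 2-3s(1+K)+2s^3+O(d^{-1}).
$$
Taking $s=\sqrt{(1-K)/2}$ on the left and $s=\sqrt{(1+K)/2}$ on the right proves the first claim. Taking $s=1/2$ gives $|R-\frac32K|\leq\frac34+O(d^{-1})$, which proves the second.
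\end{proof}

\subsection{Removing the Error Term}
The only approximation above is \eqref{eq:integral}, and its error has a favourable sign.

\begin{prop}
\label{prop:exact}
For every $d\geq2$, the two-sided bound of Theorem~\ref{thm:main} holds without the term $O(d^{-1})$, and $|K|\leq\frac12+\frac23|R|$.
\end{prop}

\begin{proof}
It suffices to show that the left side of \eqref{eq:integral} is at most the integral. Sort independent uniform points $U_1,\ldots,U_d\in[0,1]$ as $X_1<\cdots<X_d$. Then $\mathbb{E}[X_i]=i/(d+1)$, this being the probability that one further uniform point is among the $i$ smallest of all $d+1$. So $w_{ij}=\mathbb{E}[1-(X_j-X_i)]$. Sorting does not change the multiset of pairwise distances, and therefore
$$
\avg_{i<j}|s-w_{ij}|\leq\mathbb{E}\avg_{i<j}\big|s-1+(X_j-X_i)\big|=\mathbb{E}|s-W|,
\qquad W=1-|U_1-U_2|.
$$
Since $\Pr(W\leq w)=w^2$ on $[0,1]$, the last expectation is $\int_0^1 2w\,|s-w|\,dw$.
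\end{proof}

\section{Sharpness}
\label{sec:sharp}
After \eqref{eq:pairs}, the proof uses only that $|\varepsilon_{ij}|\leq1$. It therefore applies to any tournament, that is, any choice of signs $\varepsilon_{ij}=\pm1$ for $i<j$, with \eqref{eq:pairs} taken as the definition of $K$ and $R$. In this setting the bounds cannot be improved asymptotically.

\begin{prop}
\label{prop:tournament}
For each $\kappa\in[-1,1]$ and each of the two bounds in Theorem~\ref{thm:main}, there are tournaments with $K=\kappa+O(d^{-1})$ that attain the bound up to $O(d^{-1})$.
\end{prop}

\begin{proof}
Let $s=\sqrt{(1+\kappa)/2}$, and take $\varepsilon_{ij}=1$ exactly when $w_{ij}\leq s$. There are $s^2d^2/2+O(d)$ such pairs, so $K=\kappa+O(d^{-1})$. Now $(s-w_{ij})\varepsilon_{ij}=|s-w_{ij}|$ for every pair, so \eqref{eq:pairs} and \eqref{eq:integral} give $R-3K=2-4s^3+O(d^{-1})$, which is the upper bound. For the lower bound, carry out the construction for $-\kappa$ and reverse every sign.
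\end{proof}

For $\kappa=-1/2$, the first construction has $R\to0$, whereas \eqref{eq:ds} would require $R\leq-1/8$ in the limit. Thus the Durbin--Stuart inequality does not follow from \eqref{eq:pairs} alone. Every proof of it must use some further property of rankings, while Theorem~\ref{thm:main} needs none.

\citet{mitchell} ask whether their bound is optimal for permutations. The classical results show that it is not, and that the best constant for orthogonal permutations is $1/3$. For completeness, Appendix~\ref{app:daniels} contains a proof.

\begin{prop}[\citealp{daniels50}]
\label{prop:daniels}
For $\sigma,\sigma'\in\mathfrak{S}_d$, we have $|3dK-2(d+1)R|\leq d-2$. In particular, $R=o(1)$ implies $|K|\leq1/3+o(1)$, and the constant $1/3$ is best possible.
\end{prop}

This appears to conflict with an example of \citet{mitchell}, who reverse the first $2^{-1/3}d$ or so entries of $I$ and report $R\approx0$ and $K\approx0.37$. However, their count of $(2^{-5/3}+o(1))d^2$ inversions gives $K\to1-2^{1/3}\approx-0.26$.

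\section{Conclusion}
The Kendall kernel and the inner product on $\mathbb{S}^{d-2}$ are two weighted averages of one array of signs. The theorem of \citet{mitchell} follows by applying the triangle inequality to a linear combination of them, and it holds with no error term. Its bounds are asymptotically optimal for arbitrary signs, so the gap between them and the classical rank correlation inequalities is due to transitivity.

\begin{thebibliography}{10}

\bibitem[Daniels(1944)]{daniels44}
H.~E. Daniels.
\newblock The relation between measures of correlation in the universe of sample permutations.
\newblock \emph{Biometrika}, 33:129--135, 1944.

\bibitem[Daniels(1950)]{daniels50}
H.~E. Daniels.
\newblock Rank correlation and population models.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 12:171--181, 1950.

\bibitem[Durbin and Stuart(1951)]{durbin}
J.~Durbin and A.~Stuart.
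\newblock Inversions and rank correlation coefficients.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 13:303--309, 1951.

\bibitem[Genest and Ne\v{s}lehov\'a(2009)]{genest}
C.~Genest and J.~Ne\v{s}lehov\'a.
\newblock Analytical proofs of classical inequalities between Spearman's $\rho$ and Kendall's $\tau$.
\newblock \emph{Journal of Statistical Planning and Inference}, 139(11):3795--3798, 2009.

\bibitem[Kruskal(1958)]{kruskal}
W.~H. Kruskal.
\newblock Ordinal measures of association.
\newblock \emph{Journal of the American Statistical Association}, 53:814--861, 1958.

\bibitem[Lieb and Loss(2001)]{lieb}
E.~H. Lieb and M.~Loss.
\newblock \emph{Analysis}.
\newblock American Mathematical Society, second edition, 2001.

\bibitem[Mitchell et~al.(2022)]{mitchell}
R.~Mitchell, J.~Cooper, E.~Frank, and G.~Holmes.
\newblock Sampling permutations for Shapley value estimation.
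\newblock \emph{Journal of Machine Learning Research}, 23(43):1--46, 2022. arXiv:2104.12199.

\bibitem[Sack and \'Ulfarsson(2011)]{sack}
J.~Sack and H.~\'Ulfarsson.
\newblock Refined inversion statistics on permutations.
\newblock arXiv:1106.1995, 2011.

\bibitem[Schreyer et~al.(2017)]{schreyer}
M.~Schreyer, R.~Paulin, and W.~Trutschnig.
\newblock On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 79(2):613--633, 2017. arXiv:1502.04620.

\bibitem[Shapley(1953)]{shapley}
L.~S. Shapley.
\newblock A value for $n$-person games.
\newblock In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:daniels}}
\label{app:daniels}
The following count of triples is classical, and plays no part in the proof of Theorem~\ref{thm:main}.

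\begin{proof}
Take $\sigma=I$ and define $\varepsilon_{ij}$ as before. For $i<j<k$, transitivity gives $\varepsilon_{ij}+\varepsilon_{jk}-\varepsilon_{ik}=\pm1$. In the sum of this expression over all triples, the pair $a<b$ has coefficient
$$
(d-b)+(a-1)-(b-a-1)=d-2(b-a).
$$
By \eqref{eq:pairs}, the sum equals $\binom d2\big(dK-\frac23(d+1)R\big)$. Its absolute value is at most $\binom d3=\binom d2\frac{d-2}{3}$, which proves the inequality.

For the cyclic shift $\sigma'=(m+1,\ldots,d,1,\ldots,m)$, every triple contributes $+1$, so $3dK-2(d+1)R=d-2$. This permutation has $m(d-m)$ inversions. If $m/d\to p$ with $p(1-p)=1/6$, then $K\to1-4p(1-p)=1/3$, and hence $R\to0$.
\end{proof}

\end{document}
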